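# A Noise Universum Is a Universal Regularizer for Multiclass SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the multiclass Universum SVM (MU-SVM) gains from a universum of pure Gaussian noise. With two classes it gains nothing. With $L$ classes arranged in confusable pairs, we show that the universum becomes an optimal transport penalty, which adapts to whatever structure the class weights share. As $L$ grows, its squared error is at most 4 times that of the best label-symmetric convex penalty chosen with hindsight. The error also obeys a mutual information bound that no convex penalty can improve. In an explicit example, the noise is worth a factor $L/2$ in labeled data.

## 1. Introduction

Many recognition problems have a large number of classes and few labeled samples in each. Good performance then depends on structure that the classes share, such as sparsity, clusters or low rank (Amit et al., 2007). Each kind of structure has its own penalty, and the user must guess which one applies. Universum learning replaces the choice of a penalty by the choice of unlabeled samples that belong to none of the classes (Weston et al., 2006; Sinz et al., 2008). Dhar, Cherkassky and Shah (2018) extended it to multiclass problems, and later bounded the Natarajan dimension of the resulting MU-SVM (Dhar et al., 2019). Their best universum for traffic signs was a single extra class, and MU-SVM spread its predictions on that class evenly over the labels.

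A universum is usually thought to help by carrying knowledge about the problem. Random noise serves as the control, and for two classes it only re-tunes the ridge penalty. This paper asks whether noise is still useless when there are many classes. We find that the even spread of labels turns it into a regularizer that competes with all convex ones at once.

Our contributions are the following.

1. We prove that MU-SVM balances the labels on the universum, and relate this to an optimal transport penalty $\Omega$ (Section 3.1, Proposition 1). For classes in confusable pairs, MU-SVM computes the proximal map of $\Omega$ (Section 3.2, Proposition 2).
2. For every distribution of class means, $\Omega$ is asymptotically within a factor 4 of every symmetric convex penalty. Its error is bounded by an explicit function of mutual information, and this function is optimal among convex penalties (Section 3.3, Theorem 1 and Proposition 3).
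3. We prove an information bound for every number of classes and every dimension (Section 3.4, Theorem 2).
4. We separate MU-SVM from the multiclass SVM in classification error (Section 4, Theorem 3).

Section 5 concludes, and Appendix A contains the proofs. The closest earlier work is as follows.

- In one dimension, $\Omega$ is a version of the SLOPE penalty (Bogdan et al., 2015). SLOPE adapts to sparsity (Su & Candès, 2016), and its weights can be optimized for a known signal distribution (Hu & Lu, 2019). Our bounds cover all distributions, in all dimensions, with one penalty.
- Celentano (2019) analyzed symmetric convex penalties on scalar means through optimal transport. He raised, without pursuing it, the problem of designing one penalty that selects the right estimator for each signal distribution. Theorem 1 solves this for squared error up to a constant, and Proposition 3 shows that a constant must be lost.
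- The functional $\Omega$ is known as maximal correlation (Ekeland et al., 2012). The link between projection in convex order and contractive transport maps, which underlies Lemma 1(a), is due to Gozlan & Juillet (2020).
- Earlier transport denoisers move the data toward the distribution of the signal (García Trillos & Sen, 2023; Jaffe et al., 2025; Liang, 2025). Here the data are transported to the distribution of the noise, and the result is subtracted.

## 2. Multiclass Universum SVM

We are given training samples $(x_i,y_i)_{i=1}^n$ with labels in $\{1,\dots,L\}$, and universum samples $(x_j^*)_{j=1}^m$. The classifier predicts the label with the largest score $f_l(x)=w_l^\top x$. With insensitivity parameter $\Delta=0$, MU-SVM minimizes

$$
F(W)=\frac12\sum_l|w_l|^2+C\sum_i\ell_i+C^*\sum_j\sum_k\Big(\max_l f_l(x_j^*)-f_k(x_j^*)\Big),\tag{1}
$$

where $\ell_i=\max_l\big(f_l(x_i)-f_{y_i}(x_i)+1-\delta_{ly_i}\big)$. The default ratio of Dhar et al. (2018) is $C^*/C=n/(mL)$. Setting $C^*=0$ gives the machine of Crammer & Singer (2002), which we call SVM.

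Throughout, $|\cdot|$ is the Euclidean norm, $\gamma=N(0,I_d)$, and $J$ is a uniformly random label. We write $W_2$ for the quadratic Wasserstein distance and use natural logarithms. An *array* is a tuple $V=(v_1,\dots,v_L)$ of vectors in $\mathbb R^d$. We put

$$
\langle V,V'\rangle=\frac1L\sum_l v_l^\top v_l',\qquad \|V\|^2=\langle V,V\rangle .
$$

A *penalty* is a proper closed convex function $\Gamma$ of an array. It is *symmetric* if it is invariant under permutations of the labels. Its proximal map is $\operatorname{prox}_\Gamma(Y)=\arg\min_V\frac12\|V-Y\|^2+\Gamma(V)$.

## 3. MU-SVM with a Noise Universum

### 3.1 Optimal transport formulation

We first explain the even spread of labels.

**Proposition 1.** *Let $C,C^*>0$. Suppose that some vector $u$ has $u^\top x_i=0$ for all $i$ and $u^\top x_j^*=1$ for all $j$. Then ties can be split so that the frequencies $p_1,\dots,p_L$ of the labels predicted on the universum satisfy*

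$$
\Big(\sum_k(p_k-1/L)^2\Big)^{1/2}\le\frac{|u|\sqrt{2Cn}}{C^*mL}.
$$

Such a $u$ exists whenever the samples are linearly independent. Adding $b_lu$ to $w_l$ shifts the score of class $l$ on the universum by $b_l$ and leaves the training scores unchanged. When $|u|$ is small these shifts are almost free, which leads to the following penalty.

**Definition 1** (Transport penalty). For a centered distribution $Q$ on $\mathbb R^d$, let

$$
\Omega_Q(V)=\min_{b\in\mathbb R^L}\Big\{\int\max_l(v_l^\top g+b_l)\,dQ(g)-\frac1L\sum_lb_l\Big\}=\max\mathbb E[v_J^\top G].\tag{2}
$$

The maximum is over couplings of $J$ with $G\sim Q$, and the second equality is Kantorovich duality (Villani, 2003). We write $\Omega=\Omega_\gamma$. It is the support function of the compact convex set

$$
\mathcal B=\big\{(\mathbb E[G\mid J=l])_{l=1}^L:\ G\sim\gamma\text{ is coupled with }J\big\}.
$$

For $L=2$, $\Omega(V)$ is a multiple of $|v_1-v_2|$. For larger $L$ it depends on the shape of the whole cloud of weight vectors.

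### 3.2 Computing the MU-SVM solution

The loss $\ell_i$ sees only the strongest competitor of the true class. We study problems in which every class has one look-alike, and all other distinctions are easy.

**Definition 2** (Twin data). There are $L=2K$ classes in pairs $\{l,\bar l\}$, and $c(l)\in\{1,\dots,K\}$ is the pair containing $l$. Let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^{K+1}$, and let $a>0$.

1. Class $l$ has $N$ samples $x=(z,\,ae_{c(l)})$ with $z\sim N(\theta_l,I_d)$. The means are arbitrary, subject to $\theta_{\bar l}=-\theta_l$.
2. The universum is one more class, $x^*=(g,\,ae_0)$ with $g\sim\gamma$.
3. The data are mirrored. The vectors $z$ of class $\bar l$ are the negatives of those of class $l$, and the vectors $g$ come in pairs $\pm g$. Otherwise all draws are independent.

Mirroring removes the intercept between twins. Note that the universum contains no information about $\theta$.

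Let $Y_l$ be the mean of the vectors $z$ in class $l$. Then $Y=\theta+\xi$, with $\xi_l\sim N(0,\sigma^2I_d)$ and $\sigma^2=1/N$. Let $v_l$ be the first $d$ coordinates of $w_l$, let $R=\max_i|z_i|$, and let $\Omega_m$ be the penalty (2) for the empirical distribution of the $g_j$. Define

$$
\lambda=\frac{C^*m}{2CN},\qquad\hat\theta=\operatorname{prox}_{\lambda\Omega}(Y).\tag{3}
$$

**Proposition 2.** *For twin data with $0<C<1/(4NR^2)$, the MU-SVM solution satisfies*

$$
V/(2CN)=\operatorname{prox}_{\lambda\Omega_m}(Y)+O(1/a)\quad\text{as }a\to\infty .
$$

*Moreover, for an absolute constant $c_0$ and with the expectation taken over the universum,*

$$
\mathbb E\|\operatorname{prox}_{\lambda\Omega_m}(Y)-\hat\theta\|^2\le c_0\,\lambda\|Y\|\,Ld\sqrt{(\log L)/m}.
$$

Thus MU-SVM computes $\hat\theta$ from polynomially many universum samples. The vector $\hat\theta_l$ is its estimate of $\theta_l$, the normal of the Bayes boundary between $l$ and $\bar l$. The default ratio corresponds to $\lambda=1/2$.

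### 3.3 Error bounds for many classes

Let $P$ be a distribution on $\mathbb R^d$ with finite second moment. Take $\Theta\sim P$ and $Z\sim\gamma$ independent, and put $X=\Theta+\lambda Z$. We write $\mathcal I_\lambda(P)$ for the mutual information between $\Theta$ and $X$. The next lemma describes the estimator that $\hat\theta$ approaches when there are many classes.

**Lemma 1.** *Let $T$ be the optimal transport map from the law of $X$ to $N(0,\lambda^2I_d)$, and let $\Theta^*=X-T(X)$. Then:*

*(a) $(\Theta^*,T(X))$ has the largest expected inner product among couplings of its marginals.*

*(b) $\mathbb E|\Theta^*-\Theta|^2\le4\,\mathbb E|f(X)-\Theta|^2$ for every 1-Lipschitz $f:\mathbb R^d\to\mathbb R^d$.*

*(c) $\mathbb E|\Theta^*-\Theta|^2\le2d\lambda^2\big(1-e^{-\mathcal I_\lambda(P)/d}\big)\le2\lambda^2\,\mathcal I_\lambda(P)$.*

From this we obtain our main result, which is deterministic.

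**Theorem 1.** *Let $\theta$ and $\xi$ be any arrays, let $\lambda>0$, and put $Y=\theta+\xi$. For any $P$ as above, let $\varepsilon$ be the $W_2$ distance between the law of $(\theta_J,\xi_J)$ and $P\otimes N(0,\lambda^2I_d)$. Then $\hat\theta=\operatorname{prox}_{\lambda\Omega}(Y)$ satisfies*

$$
\|\hat\theta-\theta\|\le2\inf_{\Gamma\text{ symmetric}}\|\operatorname{prox}_\Gamma(Y)-\theta\|+7\varepsilon,\tag{4}
$$

$$
\|\hat\theta-\theta\|\le\lambda\sqrt{2d\big(1-e^{-\mathcal I_\lambda(P)/d}\big)}+3\varepsilon.\tag{5}
$$

For twin data, suppose that the means of the $K$ pairs are drawn independently from a distribution $P$ symmetric about the origin. Set $\lambda=\sigma$, that is, $C^*/C=2\sqrt N/m$. Then $\varepsilon\to0$ almost surely as $L\to\infty$ with $d$ and $N$ fixed. This choice of $\lambda$ does not depend on $P$.

The infimum in (4) includes the $\ell_1$ norm in any basis, the group lasso, the trace norm and convex clustering, each with its best weight. It also includes penalties designed with knowledge of $\theta$ and $\xi$. In the limit, none of them improves on the noise universum by more than a factor 4 in squared error.

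The next result limits what any fixed penalty can achieve.

**Proposition 3.** *Let $\Gamma$ be any fixed penalty. For twin data, let $\eta^2=\mathbb E\|\operatorname{prox}_\Gamma(\xi)\|^2$ be its risk at $\theta=0$. If the means of the pairs are drawn independently from $P=N(0,s^2I_d)$, then*

$$
\big(\mathbb E\|\operatorname{prox}_\Gamma(Y)-\theta\|^2\big)^{1/2}\ge\sigma\sqrt{2d\big(1-e^{-\mathcal I_\sigma(P)/d}\big)}-\eta .
$$

This has two consequences.

- The leading term of (5) is exactly optimal. A sequence of penalties that matches it at $\mathcal I=0$ cannot improve on it at any other value of $\mathcal I$.
- No sequence of penalties can lower the factor 4 below 2. Any finite factor forces $\eta\to0$. For Gaussian $P$, the best ridge penalty has risk $d\sigma^2(1-e^{-2\mathcal I/d})$, so the limiting ratio is at least $2/(1+e^{-\mathcal I/d})$. This tends to 2 as $s\to\infty$.

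### 3.4 Error bounds in high dimension

The term $\varepsilon$ in Theorem 1 is small only when $L$ is exponential in $d$. We now give a bound without this restriction. Let $H(V)$ be the Shannon entropy of $v_J$.

**Lemma 2.** *For all arrays $V$ and $A$,*

$$
\Omega(V+A)\ge\Omega(V)+\Omega(A)-\sqrt{8H(V)}\,\|A\|.
$$

The $\ell_1$ norm satisfies an inequality of the same form, with the number of nonzero entries in place of $H$. In this sense $\Omega$ is a convex surrogate for entropy. We also need the noise to lie near $\lambda\mathcal B$.

**Lemma 3.** *For twin data and $\lambda^2\ge\sigma^2(1+2d/\log L)$, we have $\mathbb E\operatorname{dist}(\xi,\lambda\mathcal B)^2\le4\lambda^2/\sqrt L$.*

**Theorem 2.** *Let $\theta$ and $\xi$ be any arrays, let $\lambda>0$, and let $P_\theta$ be the law of $\theta_J$. Then*

$$
\|\hat\theta-\theta\|\le\lambda\sqrt{10\,\mathcal I_\lambda(P_\theta)}+\operatorname{dist}(\xi,\lambda\mathcal B).\tag{6}
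$$

*In particular, for twin data and $\lambda^2=(1+2d/\log L)/N$,*

$$
\big(\mathbb E\|\hat\theta-\theta\|^2\big)^{1/2}\le\lambda\Big(\sqrt{10\,\mathcal I_\lambda(P_\theta)}+2L^{-1/4}\Big).\tag{7}
$$

The raw means $Y$ have squared error $d/N$. When $d\ge\log L$, the leading term of (7) multiplies this by a factor of order $\mathcal I_\lambda(P_\theta)/\log L$. This is the fraction of the label's entropy that a noisy class mean reveals.

## 4. Classification Results

### 4.1 Settings

We use twin data with $|\theta_l|=r>0$ for all $l$. The *test error* is the usual $L$-class error on a fresh sample. The *twin error* is the probability that the twin outscores the true class, with ties counted as one half. The Bayes value of both is $\Phi(-r)$, where $\Phi$ is the normal distribution function. Let

$$
\mathcal E(N)=\mathbb E\,\Phi\big(-\theta_1^\top Y_1/|Y_1|\big)
$$

be the error obtained by using the mean of $N$ samples as the normal vector.

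MU-SVM is run with $C=1/(5NR^2)$. All errors are averaged over the data and taken in the limit $a\to\infty$ followed by $m\to\infty$. Upper bounds refer to upper limits, and lower bounds to lower limits.

### 4.2 Comparison of SVM and MU-SVM

**Theorem 3.**

*(a) For every fixed $C>0$, the twin error and the test error of SVM are at least $\mathcal E(N)$.*

*(b) Suppose that the $\theta_l$ take at most $M$ distinct values. With $\lambda$ as in (7), the twin error of MU-SVM is at most*

$$
\Phi(-r)+\sqrt{\frac{1+2d/\log L}{N}}\Big(\sqrt{10\log M}+2L^{-1/4}\Big).
$$

*(c) Suppose that every $\theta_l$ is $\pm\vartheta$ for one vector $\vartheta$, that $r\ge1/2$, and that $N\ge1600d$. With the default ratio $C^*/C=n/(mL)$, the test error of MU-SVM is at most $\mathcal E(KN)+Ke^{-N/3200}$.*

In (b), fix $r$ and $M$, and let $1+d/\log L\ll N\ll d$. Then $\mathcal E(N)\to1/2$, because $\theta_1^\top Y_1$ stays bounded in probability while $|Y_1|\to\infty$. So SVM separates twins no better than a coin, whereas MU-SVM reaches the Bayes twin error. It is told neither the $M$ values nor which classes share them.

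In (c), the last term is negligible when $N\gg\log L$. With $N$ samples per class, MU-SVM then does as well as the best-tuned SVM with $NL/2$ samples per class. For $L=2$ this factor is 1, in agreement with the binary case.

## 5. Conclusions

A universum with no knowledge of the problem can still help a multiclass SVM. Balancing its predicted labels produces a transport penalty that adapts to the distribution of the class weights. This penalty is asymptotically within a constant of every symmetric convex penalty, and it has the best possible information bound among convex penalties.

Inequalities (4)–(6) hold for arbitrary arrays. Their link to the hinge loss is proved only for twin data, with a linear kernel, $\Delta=0$ and small $C$. The comparison (4) concerns squared error of the weights, and Theorem 3(b) does not bound confusions between different pairs. The best universal factor lies between 2 and 4, and we have not determined it.

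## A. Proofs

We use the following known facts.

**(F1) Proximal maps.** The map $\operatorname{prox}_\Gamma$ is 1-Lipschitz, and $Y\mapsto Y-\operatorname{prox}_\Gamma(Y)$ is monotone. Since $\Omega$ is the support function of $\mathcal B$,

$$
V=\operatorname{prox}_{\lambda\Omega}(Y)\iff Y-V\in\lambda\mathcal B\ \text{ and }\ \langle Y-V,V\rangle=\lambda\Omega(V).\tag{8}
$$

If $\Gamma$ is symmetric and $V=\operatorname{prox}_\Gamma(Y)$, then swapping $Y_k$ and $Y_l$ swaps $v_k$ and $v_l$. The Lipschitz property therefore gives

$$
|v_k-v_l|\le|Y_k-Y_l|.\tag{9}
$$

**(F2) Transport inequality** (Talagrand, 1996). For every distribution $\mu$ on $\mathbb R^d$, $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$.

**(F3) Regularity and contraction.** Let $p$ be a smooth positive density on $\mathbb R^d$ with finite second moment. The optimal map from $p$ to $\gamma$ is the gradient of a convex function, and it is a smooth diffeomorphism of $\mathbb R^d$ (Cordero-Erausquin & Figalli, 2019, Corollary 5). If $-\nabla^2\log p\preceq I_d$, it is 1-Lipschitz (Caffarelli, 2000; see Chewi & Pooladian, 2022, Theorem 1).

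**(F4) Source coding** (Cover & Thomas, 2006, Theorem 10.2.1). Let $\Theta'$ be a bounded random vector with $I(J;\Theta')\le\mathcal I$ and $\mathbb E|\theta_J-\Theta'|^2\le D$. As $k\to\infty$, a block of $k$ independent copies of $\theta_J$ can be quantized to at most $e^{k(\mathcal I+o(1))}$ values, with expected squared error at most $k(D+o(1))$. The theorem for finite alphabets suffices, after rounding $\Theta'$ to a fine grid.

### A.1 Proof of Proposition 1

The argument follows the one for balanced power diagrams (Aurenhammer et al., 1998). At the minimum of (1),

$$
w_k=\sum_i\alpha_{ik}x_i-C^*\sum_j(Lq_{jk}-1)x_j^*,
$$

where each $q_j$ is a probability vector supported on the top-scoring labels of $x_j^*$. Split ties according to $q_j$, so that $p_k=\frac1m\sum_jq_{jk}$. Then $u^\top w_k=-C^*mL(p_k-1/L)$. The claim follows from $\frac12\sum_k|w_k|^2\le F(0)=Cn$. ∎

### A.2 Proof of Proposition 2

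**First**, we remove the last $K+1$ coordinates. This step holds for all $C>0$ and $C^*\ge0$.

Write $w_l=(v_l,t_l/a)$, so that class $l$ scores $v_l^\top z+t_{lc}$ on the input $(z,ae_c)$. Because the data are mirrored, $F$ is invariant under $(v_l,t_l)\mapsto(-v_{\bar l},t_{\bar l})$. Its unique minimizer therefore satisfies

$$
v_{\bar l}=-v_l,\qquad t_{\bar l}=t_l.\tag{10}
$$

Put $\ell_i^0(V)=[1-(v_{y_i}-v_{\bar y_i})^\top z_i]_+$, and let $V^0$ minimize

$$
F_0(V)=\frac12\sum_l|v_l|^2+C\sum_i\ell_i^0(V)+C^*mL\,\Omega_m(V).
$$

At the MU-SVM solution, (10) gives $\ell_i\ge\ell_i^0$. By (2) and $\sum_jg_j=0$, the universum term is at least $C^*mL\,\Omega_m(V)$. Hence $F(W)\ge F_0(V)+C\sum_i(\ell_i-\ell_i^0)$.

Now extend $V^0$ by offsets $t^0$. Let $(t^0_{l0})_l$ attain the minimum in (2) for $\Omega_m(V^0)$. Let $t^0_{l,c(l)}=2\max_{k,i}|z_i^\top v_k^0|$, and let all other offsets be zero. On each training sample, no class from another pair then outscores the twin. So $F$ takes the value $F_0(V^0)+\sum_l|t^0_l|^2/(2a^2)$ at this point. Strong convexity of $F_0$ gives

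$$
\frac12\sum_l|v_l-v_l^0|^2+C\sum_i(\ell_i-\ell_i^0)\le\frac{\sum_l|t_l^0|^2}{2a^2}.\tag{11}
$$

**Second**, we identify $V^0$. Let $F_1\le F_0$ be obtained by dropping the positive parts. Then

$$
F_1(V)/L=\tfrac12\|V\|^2-2CN\langle V,Y\rangle+C^*m\,\Omega_m(V)+CN,
$$

which is minimized at $2CN\operatorname{prox}_{\lambda\Omega_m}(Y)$. At this point (9) gives

$$
(v_{y_i}-v_{\bar y_i})^\top z_i\le4CNR^2<1.\tag{12}
$$

So $F_0=F_1$ there, and the point is $V^0$. With (11), this proves the first claim.

**Third**, we compare $\Omega_m$ with $\Omega$. Let $\delta_m=\sup_{\|V\|\le1}|\Omega_m(V)-\Omega(V)|$. By (2), $\delta_m$ is at most the uniform deviation of empirical from Gaussian means over the functions

$$
g\mapsto\max_l(v_l^\top g+b_l),\qquad|v_l|\le\sqrt L,\quad\max_lb_l=0 .
$$

This class is closed under $g\mapsto-g$, so it suffices to consider the $m/2$ independent draws. Its envelope $\sqrt L|g|$ has $L^2(\gamma)$ norm $\sqrt{Ld}$. Its subgraphs are unions of $L$ half-spaces in $\mathbb R^{d+1}$, and so have VC dimension $O(Ld\log L)$ (Blumer et al., 1989).

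The expected deviation of a VC class is at most a constant times the envelope norm times $\sqrt{\text{dimension}/m}$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). Hence $\mathbb E\delta_m=O\big(Ld\sqrt{(\log L)/m}\big)$.

Let $V_m=\operatorname{prox}_{\lambda\Omega_m}(Y)$. Adding the strong convexity inequalities of the two proximal problems gives

$$
\|V_m-\hat\theta\|^2\le\lambda\delta_m(\|V_m\|+\|\hat\theta\|)\le2\lambda\delta_m\|Y\|.
$$

The last step holds because both proximal maps are 1-Lipschitz and fix $0$. ∎

### A.3 Proof of Lemma 1

By scaling, take $\lambda=1$. The density $p$ of $X$ is smooth and positive, and

$$
-\nabla^2\log p(x)=I_d-\operatorname{Cov}(\Theta\mid X=x)\preceq I_d .
$$

By (F3), the Jacobian $B=\nabla T$ is symmetric with $0\prec B\preceq I_d$. Put $G=T(X)\sim\gamma$, and note that $\Theta^*-\Theta=Z-G$.

**(a)** We have $\Theta^*=T^{-1}(G)-G$. The map $T^{-1}-\mathrm{id}$ has the symmetric Jacobian $B^{-1}-I_d\succeq0$, so it is the gradient of a convex function. A coupling supported on such a gradient is optimal (Villani, 2003, Theorem 2.12).

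**(b)** Let $S=\mathrm{id}-f$, so that $f(X)-\Theta=Z-S(X)$. The map $S$ is Lipschitz, and the symmetric part of $\nabla S$ is positive semidefinite almost everywhere. Gaussian integration by parts in $Z$ gives

$$
\mathbb E[Z^\top S(X)]=\mathbb E\operatorname{tr}\nabla S(X).
$$

We now integrate by parts in $G$ instead. The map $\Psi=S\circ T^{-1}$ is locally Lipschitz, and $\Psi(G)=S(X)$ is square integrable. Since $B^{-1}-I_d\succeq0$, almost surely

$$
\operatorname{div}\Psi(G)=\operatorname{tr}\big(\nabla S(X)B(X)^{-1}\big)\ge\operatorname{tr}\nabla S(X)\ge0 .
$$

With the cutoff $\chi_s(g)=\min\{1,[2-|g|/s]_+\}$, we have

$$
\mathbb E[\chi_s(G)\operatorname{div}\Psi(G)]=\mathbb E[\chi_s(G)\,G^\top\Psi(G)]-\mathbb E[\nabla\chi_s(G)^\top\Psi(G)].
$$

Let $s\to\infty$, using monotone convergence on the left and dominated convergence on the right. This gives

$$
\mathbb E[G^\top S(X)]=\mathbb E\operatorname{div}\Psi(G)\ge\mathbb E[Z^\top S(X)].
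$$

Since $\mathbb E|G|^2=\mathbb E|Z|^2$, it follows that $\mathbb E|G-S(X)|^2\le\mathbb E|Z-S(X)|^2$. The triangle inequality now gives $\mathbb E|Z-G|^2\le4\,\mathbb E|Z-S(X)|^2$.

**(c)** This is a variant of the change-of-variables proof of (F2). Integration by parts in $Z$ gives $\mathbb E|Z-G|^2=2d-2\,\mathbb E\operatorname{tr}B(X)$. If $\varphi$ is the density of $\gamma$, then $p(x)=\varphi(T(x))\det B(x)$. Writing $h$ for differential entropy, we obtain

$$
\mathbb E\log\det B(X)=h(Z)-h(X)=-\mathcal I_1(P).
$$

By the arithmetic–geometric mean inequality and Jensen's inequality,

$$
\mathbb E\operatorname{tr}B(X)\ge d\,\mathbb E\big[(\det B(X))^{1/d}\big]\ge d\,e^{-\mathcal I_1(P)/d}.\qquad∎
$$

### A.4 Proof of Theorem 1

Write $\|\cdot\|_2$ for the $L^2$ norm of a random vector. Couple $J$ with $(\Theta,Z)$ so that $\varepsilon_1=\|\theta_J-\Theta\|_2$ and $\varepsilon_2=\|\xi_J-\lambda Z\|_2$ satisfy $\varepsilon_1^2+\varepsilon_2^2=\varepsilon^2$. Then

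$$
\|Y_J-X\|_2\le\varepsilon_1+\varepsilon_2,\qquad2\varepsilon_1+\varepsilon_2\le\sqrt5\,\varepsilon .
$$

**First**, we compare $\hat\theta_J$ with $\Theta^*$. Let $U=Y-\hat\theta$. By (2) and (8),

$$
\mathbb E[\hat\theta_J^\top T(X)]\le\lambda\Omega(\hat\theta)=\mathbb E[\hat\theta_J^\top U_J].
$$

Since $U\in\lambda\mathcal B$, we have $U_J=\mathbb E[G'\mid J]$ for some $G'\sim N(0,\lambda^2I_d)$. Take $G'$ conditionally independent of $X$ given $J$. By Lemma 1(a),

$$
\mathbb E[U_J^\top\Theta^*]=\mathbb E[G'^\top\Theta^*]\le\mathbb E[T(X)^\top\Theta^*].
$$

Adding the two inequalities gives $\mathbb E[(\hat\theta_J-\Theta^*)^\top(U_J-T(X))]\ge0$. Now $U_J-T(X)=(Y_J-X)-(\hat\theta_J-\Theta^*)$, so Cauchy–Schwarz gives $\|\hat\theta_J-\Theta^*\|_2\le\|Y_J-X\|_2$. Therefore

$$
\|\hat\theta-\theta\|\le\|\Theta^*-\Theta\|_2+\sqrt5\,\varepsilon.\tag{13}
$$

With Lemma 1(c), this proves (5).

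**Second**, let $\Gamma$ be symmetric. By (9) and Kirszbraun's extension theorem, there is a 1-Lipschitz $f:\mathbb R^d\to\mathbb R^d$ with $f(Y_l)=\operatorname{prox}_\Gamma(Y)_l$ for all $l$. Hence

$$
\|f(X)-\Theta\|_2\le\|\operatorname{prox}_\Gamma(Y)-\theta\|+\sqrt5\,\varepsilon .
$$

Combining this with Lemma 1(b) and (13) proves (4), since $3\sqrt5<7$. ∎

### A.5 Proof of Proposition 3

Let $\tau=(1+s^2/\sigma^2)^{1/2}=e^{\mathcal I_\sigma(P)/d}$. Then $Y=\tau\xi'$, where $\xi'$ has the same law as $\xi$. Also $\mathbb E[\xi\mid Y]=\xi'/\tau$. Put $S(Y)=Y-\operatorname{prox}_\Gamma(Y)$. The estimation error is $\xi-S(Y)$, so the risk equals

$$
d\sigma^2(1-\tau^{-2})+\mathbb E\|S(Y)-\xi'/\tau\|^2 .
$$

Since $S$ is monotone and $\tau\ge1$,

$$
\mathbb E\langle S(\tau\xi'),\xi'\rangle\ge\mathbb E\langle S(\xi'),\xi'\rangle\ge d\sigma^2-\eta\sigma\sqrt d .
$$

By Cauchy–Schwarz, $\big(\mathbb E\|S(Y)-\xi'/\tau\|^2\big)^{1/2}\ge\sigma\sqrt d\,(1-\tau^{-1})-\eta$. The claim follows from the triangle inequality in $\mathbb R^2$ and the identity

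$$
(1-\tau^{-2})+(1-\tau^{-1})^2=2(1-\tau^{-1}).\qquad∎
$$

### A.6 Proof of Lemma 2

Let $(J,G_1)$ attain $\Omega(V)$, and let $(J,G_2)$ attain $\Omega(A)$. For each value $v$ of $v_J$, let $p_v$ be its probability, and let $\mu_v^i$ be the law of $G_i$ given $v_J=v$. The density of $\mu_v^i$ with respect to $\gamma$ is at most $1/p_v$. By (F2) and the triangle inequality,

$$
W_2(\mu_v^1,\mu_v^2)^2\le8\log(1/p_v).
$$

Starting from $(J,G_2)$, draw $G$ given $(v_J,G_2)$ from an optimal coupling of $\mu^2_{v_J}$ with $\mu^1_{v_J}$. Then $(v_J,G)$ has the law of $(v_J,G_1)$, and $\mathbb E|G-G_2|^2\le8H(V)$. In particular $G\sim\gamma$, so

$$
\Omega(V+A)\ge\mathbb E[v_J^\top G]+\mathbb E[A_J^\top G_2]+\mathbb E[A_J^\top(G-G_2)]\ge\Omega(V)+\Omega(A)-\sqrt{8H(V)}\,\|A\|.\qquad∎
$$

### A.7 Proof of Lemma 3

We use a second-moment form of soft covering (Wyner, 1975). Put $\rho=\sigma/\lambda$ and $Z_l=\xi_l/\sigma$. Given $\xi$, let

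$$
\tilde G=\rho Z_J+\sqrt{1-\rho^2}\,Z',
$$

where $Z'\sim\gamma$ is independent. The density of $\tilde G$ with respect to $\gamma$ is $q=\frac1L\sum_l\kappa(Z_l,\cdot)$, where $\kappa$ is the Mehler kernel. This kernel satisfies $\int\kappa(z,g)\,d\gamma(z)=1$ and

$$
\iint\kappa^2\,d\gamma\,d\gamma=(1-\rho^2)^{-d}\le\Big(1+\frac{\log L}{2d}\Big)^d\le\sqrt L .
$$

After grouping twins, $q$ is an average of $K$ independent terms. Each has mean 1 and integrated second moment at most $\sqrt L$. Therefore

$$
\mathbb E\,\mathrm{KL}(q\gamma\|\gamma)\le\mathbb E\int(q-1)^2\,d\gamma\le2/\sqrt L .
$$

Given $\xi$, use (F2) to couple $\tilde G$ with $G\sim\gamma$ at mean squared distance at most $2\,\mathrm{KL}(q\gamma\|\gamma)$. The array $U_l=\mathbb E[G\mid J=l,\xi]$ lies in $\mathcal B$, while $\mathbb E[\tilde G\mid J=l,\xi]=\xi_l/\lambda$. By Jensen's inequality, $\|\xi/\lambda-U\|^2\le2\,\mathrm{KL}(q\gamma\|\gamma)$. Taking expectations completes the proof. ∎

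### A.8 Proof of Theorem 2

The proximal map is 1-Lipschitz, so it suffices to prove (6) when $\xi\in\lambda\mathcal B$.

**First**, we derive an oracle inequality, in the way that is standard for the Lasso and SLOPE (e.g., Bellec et al., 2018). Let $V$ be any array and put $A=\hat\theta-V$. By (8) and Lemma 2,

$$
\langle Y-\hat\theta,A\rangle\ge\lambda\Omega(\hat\theta)-\lambda\Omega(V)\ge\lambda\Omega(A)-\lambda\sqrt{8H(V)}\,\|A\| .
$$

Also $\langle\xi,A\rangle\le\lambda\Omega(A)$. Subtracting gives $\langle\hat\theta-\theta,A\rangle\le\lambda\sqrt{8H(V)}\,\|A\|$. Since

$$
2\langle\hat\theta-\theta,A\rangle=\|\hat\theta-\theta\|^2+\|A\|^2-\|V-\theta\|^2,
$$

completing the square in $\|A\|$ yields

$$
\|\hat\theta-\theta\|^2\le\|V-\theta\|^2+8\lambda^2H(V).\tag{14}
$$

**Second**, we pass to products. For an array $V$, let $V^{(k)}$ be the array with $L^k$ entries $(v_{l_1},\dots,v_{l_k})\in\mathbb R^{dk}$. We use the same symbols $\Omega$ and $\mathcal B$ for such arrays. Three facts are immediate:

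- $\langle U^{(k)},V^{(k)}\rangle=k\langle U,V\rangle$.
- $U\in\mathcal B$ implies $U^{(k)}\in\mathcal B$, by taking independent copies of the coupling.
- $\Omega(V^{(k)})\le k\,\Omega(V)$, by bounding each block separately.

By (8), these give $\hat\theta^{(k)}=\operatorname{prox}_{\lambda\Omega}(Y^{(k)})$. They also give $\xi^{(k)}\in\lambda\mathcal B$. So (14) applies to the product problem.

**Third**, we choose the comparison array. Let $\Theta'=\mathbb E[\theta_J\mid\theta_J+\lambda Z]$ and $\mathcal I=\mathcal I_\lambda(P_\theta)$. Data processing gives $I(J;\Theta')\le\mathcal I$. The conditional mean minimizes squared error, so Lemma 1(c) gives $\mathbb E|\Theta'-\theta_J|^2\le2\lambda^2\mathcal I$. Insert the quantizer from (F4) into (14) for the product problem:

$$
k\|\hat\theta-\theta\|^2\le k\big(2\lambda^2\mathcal I+8\lambda^2\mathcal I+o(1)\big).
$$

Letting $k\to\infty$ proves (6). Lemma 3 then gives (7). ∎

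### A.9 Proof of Theorem 3

By (10), the twin error for class $l$ is $\Phi(-\theta_l^\top v_l/|v_l|)$, or $1/2$ if $v_l=0$.

**(a)** When $C^*=0$, the function $F_0$ in A.2 splits over the pairs. By (11), $v_l$ converges to the minimizer of

$$
|v|^2+2C\sum_{i:\,y_i=l}[1-2v^\top z_i]_+ .
$$

This minimizer is almost surely nonzero, and it is equivariant under orthogonal maps. Its expected error is therefore unchanged if $\theta_l$ is drawn uniformly from the sphere of radius $r$.

Under this prior, consider a test point $z\sim N(s\theta_l,I_d)$ with a uniform sign $s$. The posterior probability of $s$ is proportional to the spherical average of $\exp\big(\theta_l^\top(NY_l+sz)\big)$. This average increases with $|NY_l+sz|$. So the Bayes rule is $\operatorname{sgn}(Y_l^\top z)$, whose error is $\mathcal E(N)$. This bounds the twin error from below. A sample on which the twin wins is misclassified, so it also bounds the test error.

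**(b)** For $v\ne0$,

$$
\theta_l^\top v/|v|\ge|v|-|v-\theta_l|\ge r-2|v-\theta_l| .
$$

Since $\Phi'<1/2$, the twin error of $v$ is at most $\Phi(-r)+|v-\theta_l|$. The same bound holds for $v=0$. Apply it to $v_l/(2CN)$ and average over $l$. The claim follows from Proposition 2, inequality (7) and $\mathcal I_\lambda(P_\theta)\le\log M$.

**(c)** Here $\lambda=1/2$. Let $\mathcal S$ be the set of $K$ classes with $\theta_l=\vartheta$. Since $\sqrt d\le\sqrt N/40$, Gaussian concentration shows that $|\xi_l|\le1/20$ for all $l$, except with probability at most $Ke^{-N/3200}$. We work on this event. Put

$$
\bar Y=\frac1K\sum_{l\in\mathcal S}Y_l,\qquad u=\frac{\bar Y}{|\bar Y|},\qquad v=\bar Y-\frac{u}{\sqrt{2\pi}},\qquad\zeta_l=2(Y_l-\bar Y)\quad(l\in\mathcal S).
$$

Then $|\zeta_l|\le1/5$ and $\sum_{l\in\mathcal S}\zeta_l=0$. Also $|\bar Y|\ge0.45>1/\sqrt{2\pi}$, so $v$ is a positive multiple of $u$.

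**First**, we show that $\hat\theta_l=v$ on $\mathcal S$ and $\hat\theta_l=-v$ elsewhere. Let $G^+$ be a standard Gaussian vector conditioned on $u^\top G^+>0$. Write $\zeta_l=\alpha_lu+\beta_lu_l$ with $u_l\perp u$ a unit vector, omitting the second term if $d=1$. Define

$$
\psi_l(g)=\frac{\alpha_l}{c_1}\operatorname{sgn}(u^\top g-q_0)+\frac{\beta_l}{c_2}\operatorname{sgn}(u_l^\top g),
$$

where

$$
q_0=\Phi^{-1}(3/4),\qquad c_1=4\Phi'(q_0)-2\Phi'(0)>0.47,\qquad c_2=\sqrt{2/\pi}>0.79 .
$$

Direct integration gives $\mathbb E\psi_l(G^+)=0$ and $\mathbb E[G^+\psi_l(G^+)]=\zeta_l$. Moreover $|\psi_l|\le\frac15(c_1^{-2}+c_2^{-2})^{1/2}<\frac12$.

Let $\bar\psi$ be the average of the $\psi_l$. For $u^\top g>0$, assign $g$ to the label $l\in\mathcal S$ with probability $(1+\psi_l(g)-\bar\psi(g))/K$. Assign $-g$ to $\bar l$ with the same probability. This couples $G\sim\gamma$ with a uniform label $J$, and for $l\in\mathcal S$,

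$$
\mathbb E[G\mid J=l]=\sqrt{2/\pi}\,u+\zeta_l=(Y_l-v)/\lambda .
$$

The mirrored identity holds for $\bar l$. For the array with entries $\pm v$, this coupling attains the value $\mathbb E|v^\top G|$, which is the maximum in (2). Both conditions in (8) hold, so this array is $\hat\theta$.

**Second**, we show that the correct pair wins. Fix $l\in\mathcal S$ and let $c=c(l)$. Since $u^\top Y_l\ge|\bar Y|-0.1>0$, some training sample $i$ of class $l$ has $v^\top z_i>0$.

By (11) and (12), $\ell_i^0=1+f_{\bar l}(x_i)-f_l(x_i)$ for large $a$, and $\ell_i-\ell_i^0\to0$. Hence $f_k(x_i)\le f_{\bar l}(x_i)+o(1)$ for all $k\ne l$. For $k\in\mathcal S\setminus\{l\}$, using (10), this reads

$$
t_{lc}-t_{kc}\ge(v_k+v_l)^\top z_i-o(1).
$$

By Proposition 2, the right side tends in probability to $4CN\,v^\top z_i>0$.

On a test input $(z,ae_c)$, the best score of the pair $\{k,\bar k\}$ is $|v_k^\top z|+t_{kc}$. The first term has the same limit for every $k$. So the probability that a wrong pair wins tends to zero.

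On our event, the test error therefore tends in probability to $\Phi(-\vartheta^\top\bar Y/|\bar Y|)$. Since $\bar Y$ is the mean of $KN$ independent samples, this quantity has expectation $\mathcal E(KN)$. Adding the probability of the exceptional event completes the proof. ∎
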